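# Undecidability and Aperiodicity for Activation Products of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhang proved that a deep ReLU network converges if certain infinite matrix products converge for every choice of activation matrices, and they estimated these products in a monotone norm. We ask whether such hypotheses can be checked when all layers come from a single matrix $W$. We prove that no algorithm decides whether the products $I_nW\cdots I_1W$ are bounded over all activation matrices, or whether the infinite products converge for the weights $\frac{n}{n+1}W$. This holds for rational matrices of order 84, and for algebraic matrices of a fixed order in any prescribed neighborhood of the identity. It is also undecidable whether a rational matrix of order 168 has norm at most one in some monotone norm. Finally, convergence along all periodic activation patterns implies convergence along all patterns if and only if the width is at most two.

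## 1 Introduction

A ReLU network is affine on each of its activation domains. Its linear part there is a product of weight matrices interlaced with *activation matrices*, which are diagonal matrices with entries 0 or 1. The activation matrices that occur depend on the input and on every bias. For this reason, convergence criteria and Lipschitz estimates for deep networks are usually required to hold for all activation matrices at once.

We briefly review the related work. Xu and Zhang [18] reduced pointwise convergence of deep ReLU networks to the existence of two limits involving the products $\prod I_nW_n$. They asked which weights make these products converge for all activation matrices $I_n$, and proved that $\sum\|W_n-I\|<\infty$ suffices. They later treated convolutional networks [19] and Lipschitz activation functions [20]. Scaman and Virmaux [16] showed that computing the Lipschitz constant of a network is NP-hard. Friedland [8] characterized the infimum of the norms of a matrix induced by monotone vector norms.

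For general sets of matrices, Blondel and Tsitsiklis [5] proved that boundedness of all products is undecidable. Blondel and Canterini [3] obtained this in fixed dimension, Rote [15] observed that the comparison of the joint spectral radius with one remains undecidable for two positive matrices, and a continuous-time version appeared recently in [21]. Bousch and Mairesse [6] and Blondel, Theys, and Vladimirov [4] showed that the fastest growing product need not be periodic.

In this paper, we ask whether a hypothesis on all activation matrices can be verified in the simplest case, where the layers share one weight matrix $W$. One could try to run an algorithm on $W$, to search for a suitable monotone norm, or to test only periodic activation patterns. We show that the first two tasks are undecidable in fixed width (Theorems 4.3 and 4.4). The first remains undecidable arbitrarily close to the identity (Theorem 4.5). The periodic test is valid precisely for widths one and two (Theorem 5.2).

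The results on general sets of matrices do not answer these questions, because there the members of the set are chosen freely. Here the set consists of all $2^m$ matrices obtained from $W$ by setting rows to zero. Every neuron can thus be switched off at every layer, independently of the others, and no coordinate can store information safely. Our main tool, Theorem 3.5, overcomes this. We start from a two-neuron system in which exactly two excursions are lossless, and couple many copies of it by a stochastic matrix. Any disagreement among the copies then causes a definite loss. A small perturbation makes the two lossless excursions act as two prescribed matrices.

Our problem also differs from the stability problem for saturated linear systems in [2], where the state determines the activation pattern and can therefore steer a computation. We borrow three ideas from earlier work: the use of a word function to raise a spectral radius [5], the matrix encodings of Post's problem [3, 14] and of Diophantine equations [1, 17], and the connectedness argument of [4].

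The paper proceeds as follows. Section 2 formulates the problems. Section 3 shows how one weight matrix simulates two matrices. The undecidability theorems are proved in Section 4, and periodic patterns are studied in Section 5.

## 2 Activation Products and Monotone Norms

In this section, we fix notation and relate our problems to the hypotheses of [18].

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\rho$ for the spectral radius, and $\mathbf 1$ for the vector of ones. A matrix is *positive* if all its entries are positive, and *stochastic* if it is nonnegative with row sums one. Let $\mathcal D_m$ be the set of $m\times m$ activation matrices. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

**Definition 2.1 (Activation products).** A *pattern* is a finite or infinite sequence in $\mathcal D_m$. For $W\in\mathbb R^{m\times m}$ and $\bar I=(I_1,\dots,I_n)$, put
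$$W[\bar I]:=\prod_{i=1}^n I_iW=I_nW\cdots I_1W .$$
We call $W$ *activation bounded* if these matrices form a bounded set. We call it *activation unstable* if $\rho(W[\bar I])>1$ for some $\bar I$.

For zero biases, the sufficient condition of [18, Theorem 3.6] is that $\prod_{n=1}^\infty I_nW_n$ converges for every pattern. A norm $\|\cdot\|_*$ is *monotone* if $\|x\|_*\le\|y\|_*$ whenever $|x_i|\le|y_i|$ for all $i$. Biases are handled in [18, Theorem 4.5] under the assumption that the numbers $\prod_{j=i}^n\|W_j\|_*$ are bounded for some monotone norm. When $W_j=W$, this means $\|W\|_*\le1$.

**Proposition 2.2.** *Let $W\in\mathbb R^{m\times m}$.*

1. *$W$ is activation bounded if and only if some norm satisfies $\|W\|_*\le1$ and $\|J\|_*\le1$ for all $J\in\mathcal D_m$. This holds if and only if the ReLU networks with all weights equal to $W$ have Lipschitz constants bounded independently of the depth and the biases.*
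2. *Some monotone norm satisfies $\|W\|_*\le1$ if and only if the products $\prod_{i=1}^n\Sigma_iW$, with sign matrices $\Sigma_i$, are bounded.*
3. *Let $W_n=\frac n{n+1}W$. If $W$ is activation bounded, then $\prod_{n=1}^\infty I_nW_n=0$ for every pattern. If $W$ is activation unstable, the product diverges for some periodic pattern.*

*Proof:* 1. Such a norm clearly bounds the products. Conversely, take $\|x\|_*=\sup\|Ax\|$, where $A$ runs over the monoid generated by $W$ and $\mathcal D_m$.

We have $\mathrm{ReLU}(x)-\mathrm{ReLU}(y)=\Lambda(x-y)$ for some $\Lambda$ in the convex hull of $\mathcal D_m$, so each layer is nonexpansive in such a norm. On the other hand, given $\bar I$ and an input, we can choose the biases successively so that every preactivation is $\pm1$, with the signs prescribed by $\bar I$. The Jacobian at that input is then $W[\bar I]$.

2. Use the same construction with sign matrices. A norm is monotone if and only if it is invariant under sign matrices, by convexity.

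3. The $n$-th partial product is $W[I_1,\dots,I_n]/(n+1)$. $\square$

For nonnegative $W$, both conditions 1 and 2 just say that the powers of $W$ are bounded. The difficulty comes from cancellation.

## 3 Simulation of Two Matrices by One

In this section, we construct weight matrices whose activation products are governed by a prescribed pair of matrices. We call a pair *expanding* if some product of its members has spectral radius greater than one. We begin with an estimate for products of nearly stochastic matrices.

**Lemma 3.1.** *Let $\mathcal M$ be a finite set of positive stochastic matrices of the same order and let $q>1$. There is a neighborhood of $\mathcal M$, consisting of positive matrices, such that every product $Z$ of its elements satisfies $\|Z\|\le q\rho(Z)$.*

*Proof:* Let $\mathcal K=\{z:0<\max z_i\le q\min z_i\}$. Each matrix in $\mathcal M$ maps $\mathcal K$ into its interior. Since $\{z\in\mathcal K:\|z\|=1\}$ is compact, all nearby matrices map $\mathcal K$ into itself. Hence $Z\mathbf 1\in\mathcal K$, and
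$$\|Z\|=\max_i(Z\mathbf 1)_i\le q\min_i(Z\mathbf 1)_i\le q\rho(Z).\qquad\square$$

We next describe the two-neuron system. Write $\mathcal D_2=\{0,E_1,E_2,I\}$, where $E_j=e_je_j^T$.

**Definition 3.2 (Critical matrices).** A matrix $V\in\mathbb R^{2\times2}$ is *$N$-critical* if $\rho(V)<1$,
$$V_{11}=(V^N)_{21}=-(V^N)_{12}=1,$$
and all other entries of the matrices $V^k$, $k\ge1$, have modulus less than one.

A *return pattern* in $\mathcal D_2$ is a finite pattern in which $E_1$ occurs in the last place and nowhere else. Two return patterns are distinguished:
$$\text{the pause }(E_1),\qquad\text{the turn }(\underbrace{I,\dots,I}_{N-1},E_2,\underbrace{I,\dots,I}_{N-1},E_1).$$
The *amplitude* of a pattern $\bar J$ is $a(\bar J):=(V[\bar J])_{11}$. It is multiplicative under concatenation of return patterns.

**Lemma 3.3.** *Let $V$ be $N$-critical.*

1. *All entries of all matrices $V[\bar J]$ have modulus at most one.*
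2. *The pause has amplitude $1$ and the turn has amplitude $-1$. Every other return pattern has amplitude in $(-1,1)$.*
3. *The maximum of $\|V[\bar J]\|$ over patterns of length $n$ that avoid $E_1$ tends to zero as $n\to\infty$.*

*Proof:* Each entry of $V[J_1,\dots,J_n]$ is zero or has the form
$$(V^{k_p})_{j_pj_{p-1}}\cdots(V^{k_1})_{j_1j_0},\qquad k_i\ge1,\quad k_1+\dots+k_p=n,\tag{3.1}$$
where $E_{j_1},\dots,E_{j_{p-1}}$ are the terms other than $I$ among $J_1,\dots,J_{n-1}$. This proves 1.

For the amplitude of a return pattern, $j_0=j_p=1$ and the remaining indices equal 2. Modulus one then requires either $p=k_1=1$, or $p=2$ and $k_1=k_2=N$. This proves 2.

Since $\rho(V)<1$, there is $\gamma<1$ such that $|(V^k)_{ij}|\le\gamma^k$, apart from the three exceptional entries. If $E_1$ is avoided, only the two outer factors in (3.1) can be exceptional. Thus (3.1) has modulus at most $\gamma^{n-2N}$, which proves 3. $\square$

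**Lemma 3.4.** *The matrices*
$$V'=\begin{pmatrix}1&-1\\1&-\frac12\end{pmatrix},\qquad V''=\begin{pmatrix}1&-\frac34\\ \frac34&\frac13\end{pmatrix}$$
*are 1-critical and 2-critical, respectively. For $N\ge2$ there are $N$-critical matrices $V_N$ with algebraic entries such that $V_N\to I$ as $N\to\infty$.*

*Proof:* The first assertion follows from
$$V'^2=\begin{pmatrix}0&-\frac12\\ \frac12&-\frac34\end{pmatrix},\qquad V''^2=\begin{pmatrix}\frac7{16}&-1\\1&-\frac{65}{144}\end{pmatrix},\qquad V''^3=\begin{pmatrix}-\frac5{16}&-\frac{127}{192}\\ \frac{127}{192}&-\frac{389}{432}\end{pmatrix},$$
together with $\|V'^3\|=\frac34$ and $\|V''^4\|=\frac{207}{256}+\frac1{72}<1$.

Let $\varphi=\pi/(2N)$. The function $\lambda^{N-1}|1-\lambda e^{i\varphi}|-\sin\varphi$ is negative at $\lambda=\cos\varphi$ and positive at $\lambda=1$. Choose a zero $\lambda\in(\cos\varphi,1)$, which is necessarily algebraic. Put
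$$V=V_N:=\begin{pmatrix}1&-b\\b&d\end{pmatrix},\qquad b=|1-\lambda e^{i\varphi}|,\quad d=2\lambda\cos\varphi-1 .$$
Then $V_N\to I$. The eigenvalues of $V$ are $\lambda e^{\pm i\varphi}$, so $V^{2N}=-\lambda^{2N}I$. It therefore suffices to examine $V^k$ for $k<2N$.

The matrix $V^k$ is a linear combination of $I$ and $V$ in which $V$ has coefficient $\lambda^{k-1}\sin k\varphi/\sin\varphi$. Hence $V^k=\begin{pmatrix}c_k&-s_k\\s_k&d_k\end{pmatrix}$, with
$$s_k=\lambda^{k-N}\sin k\varphi,\quad c_k-d_k=\frac{1-d}{b}s_k,\quad c_{k+1}=c_k-bs_k,\quad s_{k+1}=s_k+bd_k .$$
For $0\le k<N$ we have $\sin k\varphi\le\cos\varphi\sin(k+1)\varphi<\lambda\sin(k+1)\varphi$. Consequently,
$$0=s_0<s_1<\dots<s_N=1,\qquad d_0,\dots,d_{N-1}>0.\tag{3.2}$$
Also $0<s_k<1$ for $N<k<2N$. Thus $c_k$ decreases strictly from $c_1=1$ to $c_{2N}=-\lambda^{2N}$, and $0<d_k<c_k\le1$ for $1\le k<N$. Finally, for $1\le j\le N$, the identity $V^{2N-j}=-\lambda^{2N}V^{-j}$ gives $d_{2N-j}=-\lambda^{2N-2j}c_j\in(-1,1)$. $\square$

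We now couple $r$ copies of a critical matrix. Divide matrices of order $2r$ into four blocks of order $r$, and let $V\otimes M$ have the blocks $V_{jk}M$. Set
$$X(W):=W_{11},\qquad Y(W):=-(W^N)_{12}(W^N)_{21}.$$
If $V$ is $N$-critical, then $X(V\otimes M)=M$ and $Y(V\otimes M)=M^{2N}$.

**Theorem 3.5 (Simulation).** *Let $V$ be $N$-critical and let $M$ be a positive stochastic matrix of order $r$. For every $W$ in some neighborhood of $V\otimes M$, the matrices $X(W),Y(W)$ are positive and the following holds. If this pair is expanding, then $W$ is activation unstable. Otherwise, $W$ is activation bounded.*

*Proof:* Put $U=V\otimes M$ and $F=E_1\otimes I$. For $x\in\mathbb R^{2r}$ and $J\in\mathcal D_{2r}$, let $x^{(i)}\in\mathbb R^2$ and $J^{(i)}\in\mathcal D_2$ be their restrictions to the coordinates $i$ and $r+i$. Since $(JUx)^{(i)}=\sum_jM_{ij}J^{(i)}Vx^{(j)}$, induction gives
$$(U[\bar I]x)^{(i_n)}=\sum_{i_0,\dots,i_{n-1}}M_{i_ni_{n-1}}\cdots M_{i_1i_0}\,V[I_1^{(i_1)},\dots,I_n^{(i_n)}]\,x^{(i_0)}.\tag{3.3}$$
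The scalar weights in (3.3) are positive and sum to one. Whenever $I_t\ne F$, choose an index $i_t^*$ with $I_t^{(i_t^*)}\ne E_1$.

*Step 1: patterns that avoid $F$ decay.* By Lemma 3.3 and Proposition 2.2, there is a norm $\|\cdot\|_*$ on $\mathbb R^2$ in which every $V[\bar J]$ has norm at most one. Choose $\ell$ such that $\|V[\bar J]\|_*\le\frac12$ whenever $\bar J$ has length $\ell$ and avoids $E_1$. Let $\mu$ be the least entry of $M$.

Suppose that $\bar I$ has length $\ell+1$ and avoids $F$. For each value of $i_{\ell+1}$, the terms of (3.3) with $i_t=i_t^*$ for $1\le t\le\ell$ have total weight at least $\mu^\ell$. Thus $U[\bar I]$ has norm at most $1-\mu^\ell/2$ with respect to $\max_i\|x^{(i)}\|_*$.

There are finitely many such patterns. By continuity, there are $C\ge1$ and $\gamma<1$ such that, for all $W$ near $U$,
$$\|W[I_1,\dots,I_n]\|\le C\gamma^n\qquad\text{whenever } I_1,\dots,I_{n-1}\ne F.\tag{3.4}$$

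*Step 2: only two return patterns are lossless.* Call a pattern in $\mathcal D_{2r}$ a return pattern if $F$ occurs in the last place and nowhere else. Let $R_W(\bar I)$ be the $(1,1)$ block of $W[\bar I]$. Replacing each term $J$ of the pause and the turn by $J\otimes I$ gives two return patterns, whose blocks are $X(W)$ and $-Y(W)$. We call all other return patterns *faulty*.

We claim that $\|R_U(\bar I)\|<1$ if $\bar I$ is faulty. Its length $n$ is at least two. By (3.3), the $(i_n,i_0)$ entry of $R_U(\bar I)$ is a linear combination of the amplitudes
$$a(I_1^{(i_1)},\dots,I_{n-1}^{(i_{n-1})},E_1)\in[-1,1],$$
with positive coefficients whose sum is $(M^n)_{i_ni_0}$. As $M^n$ is stochastic, it suffices to show that these amplitudes are neither all $1$ nor all $-1$.

The indices $i_t^*$ give a return pattern $\bar J$ in $\mathcal D_2$ of length $n\ge2$. If $\bar J$ is not the turn, then $|a(\bar J)|<1$ and we are done. If it is the turn, then $a(\bar J)=-1$. Since $\bar I$ is faulty, $I_t^{(i)}\ne J_t$ for some $t<n$ and some $i$. Replacing $i_t^*$ by $i$ gives a different pattern of length $2N$ that ends in $E_1$. This pattern is a concatenation of return patterns, none of which is the turn. Its amplitude is a product of numbers in $(-1,1]$, so it is not $-1$. The claim follows.

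Use (3.4) for the long faulty patterns, and the claim together with continuity for the finitely many others. We obtain $q>1$ and a neighborhood of $U$ on which
$$\|R_W(\bar I)\|\le1/q\qquad\text{for every faulty }\bar I.\tag{3.5}$$
Shrink the neighborhood so that Lemma 3.1, with this $q$ and $\mathcal M=\{M,M^{2N}\}$, applies to $X(W)$ and $Y(W)$.

*Step 3: conclusion.* For every product $Z$ of $X(W)$ and $Y(W)$, some activation product has the form $\begin{pmatrix}\pm Z&*\\0&0\end{pmatrix}$. Hence $W$ is activation unstable if the pair is expanding.

Otherwise, $\|Z\|\le q$ for every such $Z$. Patterns that avoid $F$ are covered by (3.4). Any other pattern consists of return patterns $\bar I^1,\dots,\bar I^p$ followed by a possibly empty pattern $\bar I'$ that avoids $F$. Its product is
$$W[\bar I']\begin{pmatrix}R_W(\bar I^p)\cdots R_W(\bar I^2)&0\\0&0\end{pmatrix}W[\bar I^1].$$
If $h$ of the middle factors are faulty, the others form at most $h+1$ runs, each of norm at most $q$. By (3.4) and (3.5), the whole product has norm at most $C^2q$. $\square$

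The last lemma of this section shows that the simulated pair can be prescribed even when $W$ is close to the identity.

**Lemma 3.6.** *Let $V=V_N$ and let $M$ be sufficiently close to $I$. Then $W\mapsto(X(W),Y(W))$ maps every neighborhood of $V\otimes M$ onto a neighborhood of $(M,M^{2N})$.*

*Proof:* At $V\otimes I$, the derivative of $W^N$ in the direction $E_j\otimes H$ is $\left(\sum_{k=0}^{N-1}V^{N-1-k}E_jV^k\right)\otimes H$. Therefore the derivative of $(X,Y)$ in the direction $E_1\otimes H_1+E_2\otimes H_2$ is $(H_1,h_1H_1+h_2H_2)$, where $h_1$ is a scalar and
$$h_2=2\sum_{k=1}^{N-1}d_{N-1-k}s_k>0$$
by (3.2). The derivative is thus surjective at $V\otimes I$, and hence at all nearby points. The implicit function theorem completes the proof. $\square$

## 4 Undecidability of Boundedness and Convergence

In this section, we encode undecidable problems in pairs of matrices to which Theorem 3.5 applies. We consider two questions about a given matrix $W$.

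**(B)** Is $W$ activation bounded?

**(C)** With $W_n=\frac n{n+1}W$, does $\prod_{n=1}^\infty I_nW_n$ converge for every pattern?

By Proposition 2.2, they have the same answer for every matrix covered by Theorem 3.5. Replacing $W$ by $\operatorname{diag}(W,I)$ preserves the answers, so undecidability in one width implies undecidability in all larger widths.

Let $\Pi=\frac1r\mathbf 1\mathbf 1^T$. Fix a rational matrix $B$ whose first column is $\mathbf 1$ and whose other columns form a basis of $\mathbf 1^\perp$. Write $\langle A\rangle:=BAB^{-1}$, so that $\langle\operatorname{diag}(1,0,\dots,0)\rangle=\Pi$.

To matrices $S,T$ of order $r-1$ and vectors $\alpha,\omega\in\mathbb R^{r-1}$ we associate the function
$$f(k_1,\dots,k_p):=\omega^TS^{k_p}TS^{k_{p-1}}\cdots TS^{k_1}\alpha,\qquad p\ge1,\quad k_i\in\{0,1,2,\dots\}.$$
We call $f$ *admissible* if, whenever $f(k_1,\dots,k_p)>0$, it vanishes on every shorter tuple $(k_i,\dots,k_j)$. Multiplying $S,T,\alpha,\omega$ by positive numbers changes neither the signs of $f$ nor its admissibility.

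**Lemma 4.1.** *Suppose that $f$ is admissible, $\rho(S)<1$, and the matrices*
$$X=\left\langle\begin{pmatrix}1&0\\0&S\end{pmatrix}\right\rangle,\qquad Y=\left\langle\begin{pmatrix}1&\omega^T\\ \alpha&T\end{pmatrix}\right\rangle\tag{4.1}$$
*are positive. Then the pair $X,Y$ is expanding if and only if $f$ takes a positive value.*

*Proof:* Apply the factors of a product successively to $\mathbf 1$. The mean of the entries of a vector is its first coordinate in the basis $B$, and $X$ does not change it. Let $c_j$ be this mean after the $j$-th factor $Y$, with $c_0=1$. Let $k_j$ be the number of factors $X$ between the $j$-th and the $(j+1)$-th factor $Y$. By (4.1),
$$c_j=c_{j-1}+\sum_{i=1}^{j-1}f(k_i,\dots,k_{j-1})\,c_{i-1}.\tag{4.2}$$
All $c_j$ are positive because $X$ and $Y$ are. If $f\le0$, it follows that $c_j\le1$. The entries of each product then sum to at most $r$, so the pair is not expanding.

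Suppose that $f(k_1,\dots,k_p)>0$, and take $Z=YX^{k_p}Y\cdots YX^{k_1}Y$. Admissibility and (4.2) give $c_{p+1}=1+f(k_1,\dots,k_p)$. Since $X^n\to\Pi$, we have $\rho(X^nZ)\to\rho(\Pi Z)=c_{p+1}>1$. $\square$

Neary [13] proved that Post's correspondence problem is undecidable for five pairs of words. That is, no algorithm decides, given words $g_j,h_j$ ($0\le j\le4$) over $\{1,2\}$, whether $g_{j_1}\cdots g_{j_n}=h_{j_1}\cdots h_{j_n}$ for some nonempty sequence of indices.

**Lemma 4.2.** *From such an instance one can compute integer matrices $S_0,T_0$ of order 41 and integer vectors $\alpha_0,\omega_0$ with the following properties. The matrix $S_0$ is nilpotent, the associated function $f$ is admissible, and $f$ takes a positive value if and only if the instance has a solution.*

*Proof:* Let $\operatorname{val}(w)$ be the integer with ternary digits $w$. This map is injective on words over $\{1,2\}$. Put $\psi(a,b)=(1,a,b,a^2,ab,b^2)^T$ and $\xi=\psi(0,0)$. There are integer matrices $A_j$ and an integer vector $\beta$ such that
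$$A_j\psi(a,b)=\psi\bigl(3^{|g_j|}a+\operatorname{val}(g_j),\,3^{|h_j|}b+\operatorname{val}(h_j)\bigr),\qquad\beta^T\psi(a,b)=1-(a-b)^2.$$
For $n\ge1$, the number $\beta^TA_{j_n}\cdots A_{j_1}\xi$ is positive exactly when $(j_1,\dots,j_n)$ is a solution.

Write vectors of $\mathbb R^{41}$ as $w=(x_0,\dots,x_9;y_0,\dots,y_4;z)$, with $x_i,z\in\mathbb R$ and $y_j\in\mathbb R^6$. Define
$$S_0w=(0,x_0,\dots,x_8;\ 0,y_0,\dots,y_3;\ \beta^Ty_4),$$
$$T_0w=\Bigl(0,\dots,0;\ \sum_{j=0}^4A_j(y_j+x_{j+5}\xi),0,0,0,0;\ 0\Bigr).$$
Let $\alpha_0$ and $\omega_0$ be the unit vectors of the coordinates $x_0$ and $z$. Then $S_0^{10}=0$, and $f(k_1,\dots,k_p)=0$ unless
$$p\ge2,\qquad5\le k_1\le9,\qquad k_2,\dots,k_{p-1}\le4,\qquad k_p=5.\tag{4.3}$$
Under (4.3), its value is $\beta^TA_{k_{p-1}}\cdots A_{k_2}A_{k_1-5}\xi$. No shorter consecutive part of a tuple satisfying (4.3) satisfies (4.3), so $f$ is admissible. $\square$

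We can now prove the first main result.

**Theorem 4.3.** *For each $m\ge84$, questions (B) and (C) are undecidable for $W\in\mathbb Q^{m\times m}$.*

*Proof:* Let $r=42$ and let $\varepsilon>0$ be rational. Form $X',Y'$ as in (4.1) from $\varepsilon S_0,\varepsilon T_0,\varepsilon\alpha_0,\varepsilon\omega_0$. Put
$$H=\Pi+\varepsilon(I-\Pi),\qquad X=HX'H,\qquad Y=HY'H.\tag{4.4}$$
All five matrices tend to $\Pi$ as $\varepsilon\to0$. The pair $X,Y$ has the form (4.1) with the data $\varepsilon^3S_0,\varepsilon^3T_0,\varepsilon^2\alpha_0,\varepsilon^2\omega_0$. By Lemmas 4.1 and 4.2, once $X$ and $Y$ are positive, the pair is expanding exactly when the instance has a solution.

The rational matrix
$$W=\begin{pmatrix}X&-HY'\\H&-\frac12\Pi\end{pmatrix}$$
tends to $V'\otimes\Pi$ as $\varepsilon\to0$. With $N=1$, it satisfies $X(W)=X$ and $Y(W)=Y$.

Fix a rational radius $\delta$ within which Theorem 3.5 holds for $V'\otimes\Pi$. This constant does not depend on the instance. Given an instance, halve $\varepsilon$ until $\|W-V'\otimes\Pi\|<\delta$. Then $W$ is activation unstable if the instance has a solution, and activation bounded if it has none. $\square$

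The same pair settles the question about monotone norms.

**Theorem 4.4.** *For each $m\ge168$, it is undecidable whether a given $W\in\mathbb Q^{m\times m}$ satisfies $\|W\|_*\le1$ for some monotone norm on $\mathbb R^m$.*

*Proof:* It suffices to treat $m=168$. With the matrices in (4.4), set
$$W=\begin{pmatrix}0&A\\K&0\end{pmatrix},\qquad A=\begin{pmatrix}H\\H\end{pmatrix}\begin{pmatrix}H&H\end{pmatrix},\qquad K=\frac14\begin{pmatrix}X'+Y'&X'-Y'\\X'-Y'&X'+Y'\end{pmatrix}.$$
For sign matrices $\Sigma,\Sigma'$ of order $2r$, define
$$G(\Sigma,\Sigma')=\begin{pmatrix}H&H\end{pmatrix}\Sigma'K\Sigma\begin{pmatrix}H\\H\end{pmatrix}.$$
The nonzero blocks of the products in Proposition 2.2(2) are the alternating products of matrices $\Sigma A$ and $\Sigma'K$. By the factorization of $A$, they are bounded if and only if the products of the matrices $G(\Sigma,\Sigma')$ are bounded.

If $H=X'=Y'=\Pi$, then $G(\Sigma,\Sigma')=\frac12(s_1s_1'+s_2s_2')\Pi$. Here $s_1,s_2$ are the means of the two halves of the diagonal of $\Sigma$, and $s_1',s_2'$ are those of $\Sigma'$. This matrix has norm less than one unless
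$$\Sigma=\pm\operatorname{diag}(I,\pm I)\quad\text{and}\quad\Sigma'=\pm\Sigma.\tag{4.5}$$
For every $\varepsilon$, the matrices $G(\Sigma,\Sigma')$ given by (4.5) are exactly $\pm X$ and $\pm Y$.

Hence there are constants $q>1$ and $\delta>0$, independent of the instance, with the following property. If $H,X',Y'$ are within $\delta$ of $\Pi$, then all the other matrices $G(\Sigma,\Sigma')$ have norm at most $1/q$, and Lemma 3.1 applies to $X,Y$ with this $q$. Choose $\varepsilon$ accordingly.

If the pair $X,Y$ is expanding, the products are unbounded. If it is not, counting runs as in Step 3 of Theorem 3.5 bounds them by $q$. Thus the required norm exists exactly when the instance has no solution. $\square$

The criterion of [18] concerns weights near the identity, where one might expect (B) and (C) to be easier. To show that they are not, we use the Davis–Putnam–Robinson–Matiyasevich theorem [12]. It provides a polynomial $Q\in\mathbb Z[a,z_1,\dots,z_\nu]$ for which no algorithm decides, given $a\in\mathbb N$, whether $Q(a,z)=0$ has a solution in nonnegative integers. As usual, a real algebraic number is specified by an integer polynomial and an isolating interval.

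**Theorem 4.5.** *There is an integer $m_0$ such that, for every $m\ge m_0$ and every $\eta>0$, questions (B) and (C) are undecidable for $m\times m$ matrices $W$ with real algebraic entries and $\|W-I\|<\eta$.*

*Proof:* Let $L=(L_1,\dots,L_\nu)$ consist of the polynomials of degree at most $\nu-1$ with $L_j(i)=\delta_{ij}$ for $1\le i,j\le\nu$. Put
$$g_a(n,z)=\bigl(1-(n-\nu)^2-Q(a,z)^2\bigr)\prod_{i=1}^{\nu-1}(n-i).$$
Give $n$ weight 1 and each $z_j$ weight $\nu$. The weighted degree of $g_a$ has a bound independent of $a$. Let $\psi(n,z)\in\mathbb R^{r-1}$ list all monomials up to this bound, in order of weighted degree, and set $m_0=2r$.

The substitutions $z\mapsto z+L(n)$ and $n\mapsto n+1$ change each monomial only by terms of lower weighted degree. So there are rational lower triangular matrices $S_0,T_0$ with unit diagonal such that
$$S_0\psi(n,z)=\psi(n,z+L(n)),\qquad T_0\psi(n,z)=\psi(n+1,z).$$
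Let $\alpha_0=\psi(1,0)$ and define $\omega_0$ by $\omega_0^T\psi=g_a$. The associated function is
$$f(k_1,\dots,k_p)=g_a\Bigl(p,\sum_{i=1}^pk_iL(i)\Bigr).$$
It vanishes for $p<\nu$ and is nonpositive for $p>\nu$. For $p=\nu$ it equals $(\nu-1)!\,(1-Q(a,k_1,\dots,k_\nu)^2)$. Thus $f$ is admissible, and it takes a positive value exactly when $Q(a,\cdot)=0$ is solvable.

Choose $N$ with $\|V_N-I\|<\eta/2$. Next choose a rational $\kappa\in(0,1)$ so close to one that $M=\Pi+\kappa(I-\Pi)$ satisfies Lemma 3.6 and $\|V_N\otimes M-I\|<\eta$. The matrix $M$ is positive and stochastic. Let $\mathcal U$ be an open ball of rational radius about $V_N\otimes M$ on which Theorem 3.5 holds and $\|W-I\|<\eta$. By Lemma 3.6, there is a rational $\delta>0$ such that every pair within $\delta$ of $(M,M^{2N})$ equals $(X(W),Y(W))$ for some $W\in\mathcal U$. None of these choices depends on $a$.

Let $\Delta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^{r-1})$, and form $X,Y$ by (4.1) from
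$$S=\kappa\Delta S_0\Delta^{-1},\quad T=\kappa^{2N}\Delta T_0\Delta^{-1},\quad\alpha=\Delta\alpha_0,\quad\omega=\varepsilon^r\Delta^{-1}\omega_0.$$
The signs of $f$ are unchanged, $\rho(S)=\kappa$, and $(X,Y)\to(M,M^{2N})$ as $\varepsilon\to0$. Given $a$, choose a rational $\varepsilon>0$ for which this pair is within $\delta$ of its limit.

The set $\{W\in\mathcal U:X(W)=X,\ Y(W)=Y\}$ is nonempty and semialgebraic over the real algebraic numbers. By the Tarski–Seidenberg theorem it contains an algebraic point, which can be found by enumeration. By Lemma 4.1 and Theorem 3.5, this matrix is activation unstable if $Q(a,\cdot)=0$ is solvable, and activation bounded otherwise. $\square$

We remark that Theorem 4.3 also makes boundedness of products undecidable for interval matrices of order 168. It suffices to consider $\begin{pmatrix}0&\Lambda\\W&0\end{pmatrix}$, with $\Lambda$ diagonal and its diagonal entries in $[0,1]$.

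Our proofs for (C) use the factors $\frac n{n+1}$, and they do not settle whether convergence is decidable for the constant sequence $W_n=W$. For that sequence we next determine when periodic patterns suffice.

## 5 Periodic Activation Patterns

In this section, all weights equal $W$. Convergence along one periodic pattern is a question of elementary linear algebra, so it is natural to ask whether the other patterns need to be considered. We use the joint spectral radius
$$\hat\rho(W):=\lim_{n\to\infty}\max_{\bar I\in(\mathcal D_m)^n}\|W[\bar I]\|^{1/n}.$$
It is continuous in $W$, and $\rho(W[\bar I])\le\hat\rho(W)^n$ for every pattern of length $n$ (see [9]). We call $\bar I$ *extremal* if equality holds.

We need a theorem of Laskawiec [10, Theorem 1.10(d)]. Let $X,Y$ be $2\times2$ matrices, diagonalizable over $\mathbb R$, such that
$$\begin{gathered}\det X>0,\qquad\det Y>0,\qquad\det(XY-YX)<0,\\ |\operatorname{tr}XY|>\tfrac12|\operatorname{tr}X\operatorname{tr}Y|,\qquad\operatorname{tr}XY\operatorname{tr}X\operatorname{tr}Y>0.\end{gathered}\tag{5.1}$$
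Then, up to cyclic permutation, at most one primitive word in $X,Y$ attains the joint spectral radius of the pair. Here a word is *primitive* if it is not a power of a shorter word. Conditions (5.1) are unchanged when $X$ and $Y$ are multiplied by positive numbers.

**Lemma 5.1.** *There is a real $3\times3$ matrix $W$ with $\hat\rho(W)=1$ that has no extremal pattern.*

*Proof:* Let $V=V''$, $V_t=V+tE_1$, $u=(2,-1)^T$, and $v=(2,1)^T$. Define
$$W_{t,\varepsilon}=\begin{pmatrix}V_t\\u^T\end{pmatrix}\begin{pmatrix}I&\varepsilon v\end{pmatrix},\qquad G(J,g)=JV_t+g\varepsilon vu^T\quad(J\in\mathcal D_2,\ g\in\{0,1\}).$$
If $I_i=\operatorname{diag}(J_i,g_i)$, then $W_{t,\varepsilon}[\bar I]$ and $\prod_iG(J_i,g_i)$ have the same nonzero eigenvalues. Put $\lambda=\hat\rho(W_{t,\varepsilon})$. By Lemma 3.3 and continuity, $\lambda\to1$ as $(t,\varepsilon)\to(0,0)$. Steps 1–3 below hold for $|t|\le\delta$ and $0<\varepsilon\le\delta$, where $\delta$ is sufficiently small.

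Norms, positivity and row sums of $2\times2$ matrices will refer to the coordinates $z_1\pm\frac32z_2$. In these coordinates, $xy^T$ has the entries
$$\tfrac12\bigl(x_1\pm\tfrac32x_2\bigr)\bigl(y_1\pm\tfrac23y_2\bigr).\tag{5.2}$$

*Step 1: after a cyclic shift, the sequence $(J_i)$ of an extremal pattern consists of pauses and turns.* Consider products of the normalized matrices $G(J,g)/\lambda$. They all have spectral radius at most one. By Lemma 3.3(3) and continuity, products that avoid $E_1$ decay exponentially, uniformly for small $t$ and $\varepsilon$. An extremal pattern therefore contains $E_1$, and after a cyclic shift its sequence $(J_i)$ splits into return patterns.

At $t=\varepsilon=0$, a return pattern $\bar J$ gives the matrix $e_1(a(\bar J),c)$ with $|c|\le1$. By (5.2), its norm is $\max(|a(\bar J)|,\frac23|c|)$. This is less than one unless $\bar J$ is the pause or the turn. These two give $e_1p^T$ and $-e_1s^T$, where
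$$p=\bigl(1,-\tfrac34\bigr)^T,\qquad s=\bigl(1,-\tfrac{65}{144}\bigr)^T.$$
Both $e_1p^T$ and $e_1s^T$ are positive and stochastic.

As in (3.5), there is $q>1$ such that, for small $t$ and $\varepsilon$, all other return patterns give normalized products of norm less than $1/q$. By Lemma 3.1, each run of pauses and turns gives norm at most $q$. These bounds hold for all choices of the $g_i$. If another return pattern occurs, shift cyclically so that it comes first. The whole normalized product then has norm less than one, contradicting extremality.

*Step 2: all $g_i$ equal one in an extremal pattern.* Consider the product of the matrices $G$ along a pause, or minus their product along a turn. This is a positive matrix. Change one $g_i$ from 0 to 1 and divide the increment by $\varepsilon$. As $(t,\varepsilon)\to(0,0)$, the quotient tends to $vu^T$ for the pause. For the four positions of the turn, it tends respectively to
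$$\tfrac{11}6e_1u^T,\qquad\tfrac18e_1\bigl(\tfrac54,-\tfrac{11}6\bigr),\qquad\tfrac54e_1s^T,\qquad\tfrac{11}6vs^T.$$
All five limits are positive by (5.2). The change therefore increases every entry of one factor in a product of positive matrices. This strictly increases the spectral radius, which is impossible for an extremal pattern.

*Step 3: uniqueness.* An extremal pattern thus corresponds to a word in
$$X=G(E_1,1),\qquad Y=XZ,\qquad\text{where } Z=-G(I,1)\,G(E_2,1)\,G(I,1).$$
We verify (5.1). The matrices $X,Y$ are positive, so each has distinct real eigenvalues. We have $\det X=\varepsilon(\frac12-t)>0$ and $\det G(E_2,1)=\frac{17}6\varepsilon>0$, whence $\det Y>0$.

As $(t,\varepsilon)\to(0,0)$, we have $X\to e_1p^T$ and $Z\to(\frac34,-\frac13)^Ts^T$. It follows that the traces of $X$, $Y$ and $XY$ tend to one, and that $\det(XZ-ZX)\to-\frac{43}{432}$. Since $XY-YX=X(XZ-ZX)$, all of (5.1) holds.

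If an extremal pattern exists, the pair $X/\lambda,\ Y/\lambda^4$ has joint spectral radius one, and the corresponding word attains it. By Laskawiec's theorem, all extremal patterns are, up to cyclic shifts, powers of one primitive word in pauses and turns.

*Step 4: variation of $t$.* Fix $\varepsilon$. For each primitive cyclic word $w$ in pauses and turns, let $F_w$ be the set of $t\in[-\delta,\delta]$ for which $w$, with all $g_i=1$, is extremal. These countably many sets are closed by continuity and pairwise disjoint by Step 3.

The row sums of $X$ are $1+t+O(\varepsilon)$, and those of $Y$ are $(1+\frac34t)^2+O(\varepsilon)$. The spectral radius of a product of positive matrices lies between the product of their least row sums and the product of their greatest row sums. Suppose that $w$ has $n$ layers, of which a fraction $\beta$ are pauses. Then
$$\frac1n\log\rho(W_{t,\varepsilon}[w])=\beta\log(1+t)+\frac{1-\beta}2\log\bigl(1+\tfrac34t\bigr)+O(\varepsilon),$$
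uniformly in $w$ and $t$.

Take $\varepsilon$ sufficiently small in terms of $\delta$. Comparison with the pause shows that $\delta\in F_w$ requires $\beta>\frac12$. Comparison with the turn shows that $-\delta\in F_w$ requires $\beta<\frac12$. Hence no $F_w$ is the whole interval.

By Sierpiński's theorem, a compact interval is not a countable disjoint union of closed sets of which at least two are nonempty. So some $t$ belongs to no $F_w$. For this $t$, take $W=W_{t,\varepsilon}/\lambda$. $\square$

We arrive at the sharp threshold. Its positive part is related to the finiteness theorem of Liu and Xiao [11] for sets in which all matrices but one have rank one.

**Theorem 5.2.**

1. *Let $m\le2$ and $W\in\mathbb R^{m\times m}$. If $\prod_{n=1}^\infty I_nW$ converges for every periodic pattern, then it converges for every pattern.*
2. *For each $m\ge3$, there is $W\in\mathbb R^{m\times m}$ such that $\prod_{n=1}^\infty I_nW=0$ for every eventually periodic pattern, while the product diverges for some pattern.*

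*Proof:* 1. The case $m=1$ is immediate, so let $m=2$. By hypothesis, the powers $W^k$ converge.

Suppose that $W[\bar I]e_i=ce_i$. Repeating $\bar I$ periodically shows that $c\in(-1,1]$. If $c=1$, the orbit of $e_i$ is periodic and convergent, so $JWe_i=e_i$ for every term $J$ of $\bar I$. Apply this to the patterns $(I,\dots,I,E_i)$ and $(I,\dots,I,E_2,I,\dots,I,E_1)$. For all $k,l\ge1$ we obtain
$$(W^k)_{ii}\in(-1,1],\qquad|(W^l)_{12}(W^k)_{21}|<1.\tag{5.3}$$
Moreover, $(W^k)_{ii}=1$ with $k\ge2$ forces $We_i=e_i$. There are three cases.

*Suppose that $W_{12}W_{21}=0$.* A diagonal matrix reduces to $m=1$, so by symmetry assume $W_{21}=0\ne W_{12}$. Then $We_2\ne e_2$, whence $|W_{22}|<1$. The second coordinates $y_n$ of any orbit are therefore absolutely summable. The first coordinates satisfy $x_n=g_n(W_{11}x_{n-1}+W_{12}y_{n-1})$ with $g_n\in\{0,1\}$. The scalar products $\prod_{j=i}^ng_jW_{11}$ have modulus at most one and converge for each $i$. Hence $x_n$ converges by dominated convergence.

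*Suppose that $W_{12}W_{21}>0$.* A diagonal similarity, which preserves activation matrices, makes $W$ symmetric with eigenvalues in $(-1,1]$. Each $A\in\{W\}\cup\mathcal D_2$ then satisfies $\|Ax\|_2<\|x\|_2$ whenever $Ax\ne x$. Elsner, Koltracht, and Neumann [7] proved that all infinite products $\cdots A_2A_1$ from a finite set with this property converge.

*Suppose that $W_{12}W_{21}<0$.* Then $\det(I-W)>0$ by (5.3), so $W^k\to0$. Hence one constant $\gamma<1$ bounds all $|(W^k)_{ii}|$ with $k\ge2$ and all $|(W^l)_{12}(W^k)_{21}|$. Patterns that contain 0 or are eventually constant give convergent products.

Any other pattern has infinitely many terms in $\{E_1,E_2\}$, and the entries of its partial products are zero or of the form (3.1), with $W$ in place of $V$. The diagonal factors have modulus at most one, and the off-diagonal factors alternate between the types $(1,2)$ and $(2,1)$. The number of factors that are off-diagonal or have $k\ge2$ tends to infinity. Pairing successive off-diagonal factors shows that the product tends to zero.

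2. Take $W$ from Lemma 5.1, padded with zeros if $m>3$. Every $W[\bar I]$ has spectral radius less than one, so eventually periodic patterns give the limit zero.

Suppose that every pattern gave the limit zero. By compactness of $(\mathcal D_m)^{\mathbb N}$, there would be an $\ell$ such that each infinite pattern has an initial part of length at most $\ell$ whose product has norm less than $\frac12$. This would imply $\hat\rho(W)<1$. Hence some infinite product does not tend to zero.

If that product had a limit $P\ne0$, then $JWP=P$ for any $J$ that occurs infinitely often in the pattern. This contradicts $\rho(JW)<1$, so the product diverges. $\square$
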